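# More Modes Are Not Enough: The Exact Precision Cost of Distance in Real-Pole Graph Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

A sum of restart diffusions needs at least $d$ modes to move a signal exactly $d$ hops, but this count says nothing about whether the sum can be learned or evaluated. We determine the least cancellation that such a filter must contain, for every number of modes and the best choice of real poles. With exactly $d$ modes, the required precision is $\frac12 d\log_2 d+O(d)$ bits. Additional modes lower the cost along an explicit curve given by two complete elliptic integrals, down to a floor of $\pi/(2\log 2)\approx2.27$ bits per hop. Below this floor, the best squared error follows an arccosine law, which is also the learning curve of gradient flow on a wide bank. Finally, we prove that a wide bank trained on one ring fits it exactly yet keeps an asymptotic normalized error above 46% on the path.

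## 1 Introduction

Graph filters evaluated at equilibrium have unlimited reach. A common design runs several diffusions in parallel and learns a signed combination of their outputs [2, 3]. On a path, each branch has an exponentially decaying influence profile. To select one distant node, the branches must cancel at every other distance.

Bianchi [1] studies this situation in the RingTransfer task. That work proves that exact-distance transport over $d$ hops requires at least $d$ stable real modes. It also reports that fits with $d$ modes become severely ill-conditioned, fail in 32-bit arithmetic, and do not transfer to other graphs. Its conditioning and cancellation estimates are upper bounds, so the failures could still be due to the number or placement of the poles.

We ask how much precision an additional mode can save when all poles are placed optimally. Our contributions are:

1. **An exact trade-off between modes and precision.** For every $N\geq d$, we determine the leading term of the logarithm of the least coefficient mass needed with $N$ modes. Explicit poles attain it.
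2. **The response selected by training.** We find the best squared error available with less mass. Gradient flow attains this error, and we identify the graph frequencies it has learned at each exponential time scale.
3. **A proof of failed transfer.** Fitting one ring requires exponentially less mass than fitting all graphs. Gradient flow selects a low-mass fit, which therefore cannot transfer.

## 2 From Counting Modes to Measuring Cancellation

**Banks and targets.** Let $\mathbf S$ be a symmetric propagation matrix with spectrum in $[-1,1]$. A *bank with $N$ modes* applies $r(\mathbf S)$, where

$$
r(x)=c_0+\sum_{j=1}^N\frac{c_j}{1-a_jx},\qquad c_j\in\mathbb R,\quad -1<a_j<1 .
$$

As in [1], we call the $a_j$ its poles. The target is the Chebyshev polynomial $T_d$, with $d\geq2$ throughout. For the normalized adjacency of the bi-infinite path, $T_d(\mathbf S)$ averages the two inputs exactly $d$ hops away.

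**Two measures of error.** The uniform error $\|r-T_d\|_\infty$ on $[-1,1]$ is the worst operator-norm error over all graphs, and already over all cycles. The normalized squared error of the interaction kernel on the bi-infinite path is

$$
\mathcal E_d(r)=\frac2\pi\int_0^\pi\big(r(\cos\theta)-\cos d\theta\big)^2\,d\theta .
$$

The zero filter has error one in both measures.

**Coefficient mass.** Define

$$
M(r)=\sum_{j=0}^N|c_j|,\qquad \overline M(r)=|c_0|+\sum_{j=1}^N\frac{|c_j|}{1-|a_j|}.
$$

The second quantity is the mass in terms of the normalized restart branches $(1-|a_j|)/(1-a_jx)$. At every $x\in[-1,1]$, the absolute values of the terms of $r(x)$ sum to a number between $M/2$ and $\overline M$. This sum is the numerator of the cancellation factor in [1, Theorem 2].

For $0<\varepsilon<1$, let $M^\star(d,N,\varepsilon)$ be the infimum of $M(r)$ over banks with at most $N$ modes and uniform error at most $\varepsilon$. Define $\overline M^\star$ in the same way. No such bank exists when $N<d$ [1, Theorem 5].

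**Required precision.** A bank *tolerates $p$-bit precision* if its uniform error stays at most $\varepsilon$ under all relative perturbations of its coefficients of size at most $2^{-p}$. Evaluation at $x=0$ shows that this requires $2^{-p}M\leq\varepsilon$. Conversely, error $\varepsilon/2$ together with $2^{-p}\overline M\leq\varepsilon/2$ is sufficient. The required precision $p^\star$, optimized over banks, thus satisfies

$$
\log_2\frac{M^\star(d,N,\varepsilon)}{\varepsilon}\;\leq\; p^\star\;\leq\;\log_2\frac{2\,\overline M^\star(d,N,\varepsilon/2)}{\varepsilon}. \tag{1}
$$

All other logarithms are natural. The constant $C_\varepsilon$ depends only on $\varepsilon$ and may change between occurrences. We measure the number of spare modes by

$$
s=\min\{N-d+1,\;d\}.
$$

## 3 Why Distance Requires Precision

The first two results concern every possible bank. The last two concern the bank that training selects. Complete proofs are given in Appendix A.

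### 3.1 Modes and cancellation jointly limit distance

For $0\leq k\leq1$, set

$$
A(k)=\int_k^1\sqrt{\frac{a^2-k^2}{1-a^2}}\,da,\qquad B(k)=\frac2\pi\int_0^k\sqrt{\frac{k^2-a^2}{1-a^2}}\,da .
$$

**Theorem 1 (Joint mode and mass bound).** *Let $N\geq d$. If a bank with at most $N$ modes satisfies $\|r-T_d\|_\infty\leq\varepsilon<1$, then for every $k\in[0,1]$,*

$$
d\;\leq\;A(k)\,N+B(k)\log M(r)+C_\varepsilon s^{1/3}. \tag{2}
$$

At $k=0$, the leading terms give the mode bound $d\leq N$. At $k=1$, they give $d\leq\frac2\pi\log M$, however many modes are used. The intermediate values of $k$ show that these two bounds cannot be attained together.

### 3.2 Two modes per hop are almost as good as infinitely many

Let $\mathsf K(k)=\int_0^{\pi/2}(1-k^2\sin^2t)^{-1/2}dt$ and $\mathsf K'(k)=\mathsf K(\sqrt{1-k^2})$. Each $\kappa>1$ has a unique *modulus* $k\in(0,1)$ with $\kappa=\frac2\pi\mathsf K(k)$. Define

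$$
\Phi(\kappa)=\mathsf K'(k).
$$

The function $\Phi$ decreases from $+\infty$ to $\pi/2$, and $\Phi(\kappa)=\frac12\log\frac4{\kappa-1}+o(1)$ as $\kappa\downarrow1$.

**Theorem 2 (Exact trade-off).** *For all $N\geq d\geq2$ and $0<\varepsilon<1$,*

$$
\left|\,\log M^\star(d,N,\varepsilon)-d\,\Phi\!\left(\frac{N+1}{d}\right)\right|\;\leq\;C_\varepsilon\,d\,s^{-2/3}. \tag{3}
$$

*The same estimate holds for $\overline M^\star$. In particular,*

$$
\log M^\star=
\begin{cases}
\frac12d\log d+O_\varepsilon(d), & N=d,\\[2pt]
\Phi(\kappa)\,d+O_{\varepsilon,\kappa}(d^{1/3}), & N=\lceil\kappa d\rceil,\ \kappa>1,\\[2pt]
\left(\frac\pi2+o(1)\right)d, & N/d\to\infty,\ d\to\infty .
\end{cases}
$$

As $d\to\infty$, the error in (3) is of lower order than the main term, uniformly over $N\geq d$. The main term does not depend on $\varepsilon$, so a uniform error of $0.99$ costs as many bits per hop as an error of $0.01$. Equation (1) converts the theorem into Table 1.

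| Modes per hop $\kappa$ | 1.01 | 1.1 | 1.25 | 1.5 | 2 | $\infty$ |
|---|---|---|---|---|---|---|
| Bits per hop $\Phi(\kappa)/\log2$ | 4.37 | 2.95 | 2.55 | 2.37 | 2.284 | 2.266 |

*Table 1: Asymptotic precision required with optimally placed real poles.*

Doubling the minimum number of modes brings the cost within one percent of its floor. For fixed $\kappa$, the construction places $2n\approx\kappa d$ poles at $\pm k\,\mathrm{sn}\big((2j-1)\mathsf K(k)/(2n),k\big)$, $j=1,\dots,n$. Here $\mathrm{sn}$ is the Jacobi elliptic sine and $k$ is close to the modulus of $\kappa$.

Personalized PageRank uses only nonnegative poles. This restriction doubles the cost.

**Corollary 1 (PageRank banks).** *If all poles must lie in $[0,1)$, the logarithm of the least mass is $2d\,\Phi\big(\frac{2N+1}{2d}\big)+O_\varepsilon(ds^{-2/3})$. The floor is then $\pi/\log2\approx4.53$ bits per hop.*

### 3.3 Training learns the spectrum from its ends inward

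Mass $e^{\alpha d}$ with $\alpha<\pi/2$ is too small for uniform accuracy, but it can still recover part of the target. Define

$$
\mathcal L(\alpha)=\frac2\pi\arccos\min\left\{1,\frac{2\alpha}\pi\right\},\qquad \rho(a)=\frac{a}{1+\sqrt{1-a^2}} .
$$

The number $\rho(a)$ is the signed decay factor per hop of a branch on the path. We call pole sets $\mathcal P_d\subset(-1,1)$ *dense* if $|\mathcal P_d|=e^{o(d)}$ and every point of $[-1,1]$ is within $1/(8d^2)$ of $\rho(\mathcal P_d)$. A grid of $8d^2$ poles suffices.

*Gradient flow* means $\dot c=-\nabla\mathrm{loss}(c)$ with $c(0)=0$ and fixed poles. The coefficients may refer to either the plain or the normalized branches.

**Theorem 3 (Arccosine law).** *Fix $\alpha>0$ and let $d\to\infty$.*

*(a) Any banks $r_d$ with $\log M(r_d)\leq(\alpha+o(1))d$ satisfy $\liminf\mathcal E_d(r_d)\geq\mathcal L(\alpha)$.*

*(b) For dense pole sets, let $r_d$ be the result of gradient flow on $\mathcal E_d$ at time $e^{2\alpha d}$. Then $\log M(r_d)\leq(\alpha+o(1))d$ and $\mathcal E_d(r_d)\to\mathcal L(\alpha)$. Moreover,*

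$$
\int_0^\pi\Big(r_d(\cos\theta)-\cos(d\theta)\,\mathbf 1\{\sin\theta\leq2\alpha/\pi\}\Big)^2d\theta\longrightarrow0 . \tag{4}
$$

In the sense of (4), the graph frequency $x$ is learned at time $\exp(\pi d\sqrt{1-x^2})$. The middle of the spectrum is learned last. Each additional hop multiplies the time needed to reach it by about $e^\pi\approx23$.

### 3.4 Why a perfect fit on one ring does not transfer

The cycle with $2d$ nodes has eigenvalues $x_i=\cos(i\pi/d)$, $i=0,\dots,d$. Its training loss is a positively weighted sum of $(r(x_i)-(-1)^i)^2$. Let $G=0.9159\ldots$ be Catalan's constant.

**Theorem 4 (Failure across spectra).** *For dense pole sets, gradient flow on the cycle loss converges to a bank $r_d$ with zero training loss and $\log M(r_d)\leq(4G/\pi+o(1))d$. Consequently,*

$$
\liminf_{d\to\infty}\mathcal E_d(r_d)\;\geq\;\frac2\pi\arccos\frac{8G}{\pi^2}\;>\;0.46 .
$$

The ring can be fitted with exponent $4G/\pi\approx1.17$, whereas transfer requires $\pi/2\approx1.57$. The failure occurs in exact arithmetic and after complete convergence, although Theorem 3 shows that the same poles admit vanishing error on the path. In the terminology of [1], Theorem 2 locates an unavoidable execution gap and Theorem 4 proves an alignment gap.

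## 4 Related Work

Bianchi [1] supplies the target, the mode bound, and the cross-spectrum experiment studied here. In that experiment, FP32 and high-precision errors agree at $d=10$ and diverge at $d=15$. The leading term of our floor assigns $10.6$ hops to a 24-bit significand. This comparison is only indicative, because our result is asymptotic and those fits are not uniformly accurate.

The closest earlier lower bound on coefficients is due to Ran-Milo et al. [4], who show that real diagonal state-space models need exponentially large parameters or dimension to copy. For delay $d$, horizon about $2d$, and $\ell^1$ error $O(d^{-1/2})$, their bound has order $2^d/\sqrt d$. Theorem 1 applies to these models by taking the real part of the transfer function. It gives the base $e^{\pi/2}\approx4.81$ under a different hypothesis: the whole transfer function is approximated, with any fixed uniform error below one. We also give the matching construction and the dependence on the number of modes. François, Orvieto, and Bach [5] bound the squared error of a delay below by $1-N/(d+1)$, allowing complex modes and unrestricted coefficients.

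Bernstein inequalities for rational functions bound oscillation by a sum of Green's-function contributions, one for each pole [6, 7]. Our lower bound starts from this idea and uses the coefficient mass to cap the combined contribution. The poles in our construction are those of Zolotarev's elliptic rational functions [8], and the projection in Lemma 5 is classical [9].

Güttel and Shao [10] use Zolotarev poles for the matrix exponential and analyze the instability caused by large residues, leaving their growth rate open in that setting. The exponent $\pi$ is familiar from the spectral representation $\pi/\cosh\pi\tau$ of the Hilbert matrix [11]. The constant $e^{4G/\pi}$ appears in Beckermann's bounds for the conditioning of positive definite Hankel matrices [12], which rest on a polynomial extremal problem of the type used for Theorem 4.

## 5 Conclusions

For parallel real-pole filters, modes and precision are linked by an explicit curve. The minimum number of modes forces superexponential cancellation. A constant fraction of extra modes makes it exponential, and no number of modes brings its base below $e^{\pi/2}$. The same obstruction determines how long training takes and why an exact fit on one graph fails on another.

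These results concern linear sums of real-pole branches, with precision defined by worst-case relative perturbations. They do not cover cascades, complex poles, nonlinear readouts, or the Chebyshev recurrence.

## A Theoretical Results and Proofs

Merging equal poles and absorbing a zero pole into $c_0$ does not increase either mass. In the lower bounds we therefore take the poles to be distinct and nonzero.

Write $v(a)=\sqrt{1-a^2}$, $v_j=v(a_j)$, and $\rho_j=\rho(a_j)$. Since $a=2\rho/(1+\rho^2)$ for $\rho=\rho(a)$, the Poisson kernel takes the form

$$
\frac{v(a)}{1-a\cos\theta}=1+2\operatorname{Re}\frac{\rho e^{i\theta}}{1-\rho e^{i\theta}}=1+2\sum_{m\geq1}\rho^m\cos m\theta . \tag{5}
$$

The Blaschke product of a pole set is $W(\zeta)=\prod_j(\zeta-\rho_j)/(1-\rho_j\zeta)$.

### A.1 Potentials and elliptic integrals

For $a,b\in(-1,1)$, define the Green's function

$$
g(a,b)=\log\left|\frac{1-\rho(a)\rho(b)}{\rho(a)-\rho(b)}\right|=\log\frac{1-ab+v(a)v(b)}{|a-b|},\qquad \partial_bg(a,b)=\frac{v(a)}{(a-b)\,v(b)} .
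$$

It is symmetric and positive, increases as $b$ approaches $a$ from either side, and vanishes at $b=\pm1$. Put $V_f(b)=\frac1\pi\int_{-1}^1g(a,b)f(a)\,da$. For $0<k<1$, define a function and a measure supported on $[-k,k]$ by

$$
\mu_k(a)=\sqrt{\frac{k^2-a^2}{1-a^2}},\qquad d\sigma_k(a)=\frac{da}{\pi\sqrt{(k^2-a^2)(1-a^2)}} .
$$

Then $0\leq\mu_k\leq1$ and $\frac1\pi\int\mu_k=B(k)$. The measure $\sigma_k$ has total mass $\frac2\pi\mathsf K(k)$, and $\int v\,d\sigma_k=1$.

**Lemma 1 (Three potentials).** *For $b\in(-1,1)$,*

$$
V_{1-\mu_k}(b)\leq A(k),\qquad \int g(a,b)\,d\sigma_k(a)\leq\mathsf K'(k), \tag{6}
$$

*with equality in both when $|b|\leq k$. For complex $|z|<1$,*

$$
\frac{\sqrt{1-z^2}}\pi\int_{-1}^1\frac{g(a,b)}{(1-az)^2}\,da=\frac{v(b)}{1-bz}. \tag{7}
$$

*Proof.* For $f\in L^p$ with $p>1$, the function $V_f$ is continuous on $[-1,1]$, zero at $\pm1$, and locally absolutely continuous inside. Almost everywhere,

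$$
V_f'(b)=\frac1{\pi v(b)}\,\mathrm{p.v.}\!\int_{-1}^1\frac{f(a)v(a)}{a-b}\,da .
$$

The Hilbert transforms of the semicircle and arcsine densities are

$$
\frac1\pi\,\mathrm{p.v.}\!\int_{-k}^k\frac{\sqrt{k^2-a^2}}{a-b}\,da=-b+\operatorname{sgn}(b)\sqrt{(b^2-k^2)_+},
$$

$$
\frac1\pi\,\mathrm{p.v.}\!\int_{-k}^k\frac{da}{(a-b)\sqrt{k^2-a^2}}=-\frac{\operatorname{sgn}(b)\,\mathbf 1\{|b|>k\}}{\sqrt{b^2-k^2}} .
$$

Hence both functions in (6) are even and constant on $[-k,k]$. On $(k,1)$, their derivatives are $-\sqrt{(b^2-k^2)/(1-b^2)}$ and $-1/\sqrt{(b^2-k^2)(1-b^2)}$. The integrals of these derivatives over $(k,1)$ are $-A(k)$ and $-\mathsf K'(k)$, which proves (6).

For (7), integrate by parts, using the primitive $(a-b)/[(1-az)(1-bz)]$ of $(1-az)^{-2}$. The boundary terms at $\pm1$ and at $b$ vanish. The integral becomes

$$
\frac{v(b)}{1-bz}\int_{-1}^1\frac{da}{(1-az)v(a)}=\frac{\pi\, v(b)}{(1-bz)\sqrt{1-z^2}} .\qquad\square
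$$

**Lemma 2 (The trade-off curve).** *Let $\kappa>1$ have modulus $k$, and let $\tilde\kappa\geq\kappa$. Then*

$$
A(k)\kappa+B(k)\Phi(\kappa)=1,\qquad B(k)\geq k^2/2, \tag{8}
$$

$$
1-\kappa^{-2}\leq k^2\leq4(\kappa-1),\qquad \log\frac1k\leq\Phi(\kappa)\leq\frac\pi{2k}, \tag{9}
$$

$$
\Phi(\kappa)-\Phi(\tilde\kappa)\leq\frac2{k^2}\left(\frac{\tilde\kappa}\kappa-1\right). \tag{10}
$$

*Proof.* Equation (7) at $z=0$ gives $V_{1-\mu_k}=v-V_{\mu_k}$. Integrate this against $\sigma_{\tilde k}$, where $\tilde k$ is the modulus of $\tilde\kappa$. The symmetry of $g$ and (6) give

$$
A(k)\tilde\kappa+B(k)\Phi(\tilde\kappa)\geq1,
$$

with equality if $\tilde\kappa=\kappa$. This equality, a form of Legendre's relation, is the first part of (8). The second part follows from $\mu_k(a)\geq\sqrt{k^2-a^2}$. Subtracting the equality from the inequality and using $A(k)\leq1/\kappa$ proves (10).

The definition of $\mathsf K$ gives $1+k^2/4\leq\frac2\pi\mathsf K(k)\leq(1-k^2)^{-1/2}$. Also, $\mathsf K'(k)=\int_k^1[(b^2-k^2)(1-b^2)]^{-1/2}db\geq\int_k^1db/b$. These imply (9). $\square$

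### A.2 Proof of Theorem 1

We bound the growth of a bank away from the real axis, and then show that the oscillation of $T_d$ requires a definite amount of growth.

Let $f\not\equiv0$ be rational with no poles in the open upper half-plane. For $z=x+iy$ with $y>0$, the Poisson inequality is

$$
\log|f(z)|\leq\frac1\pi\int_{\mathbb R}\frac{y\log|f(u)|}{|u-z|^2}\,du . \tag{11}
$$

It follows by factoring $f$, since a linear factor gives equality unless its zero lies in the upper half-plane.

**Lemma 3 (Mass controls growth on average).** *Every nonzero bank satisfies*

$$
\int_{-1}^1\log^+\frac{|r(1/a)|}{2M(r)}\,da\leq4 .
$$

*Proof.* Boole's identity [13] states that, for $w_j>0$ and $t>0$, the set of real $a$ with $|\sum_jw_j/(a-a_j)|>t$ has measure $2\sum_jw_j/t$. Separating the positive and negative coefficients, the set where $|\sum_jc_j/(a-a_j)|>t$ therefore has measure at most $4M/t$.

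Now $r(1/a)=c_0+a\sum_jc_j/(a-a_j)$. For $\tau\geq0$, the subset of $(-1,1)$ where $|r(1/a)|>2Me^\tau$ thus has measure at most $4e^{-\tau}$. Integrate over $\tau$. $\square$

**Lemma 4 (Oscillation requires growth).** *Let $I$ be a closed real interval of length $w$, and let $0<D\leq d$. Suppose $F$ is holomorphic near $\{\xi+it:\xi\in I,\ |t|\leq w\}$ and satisfies $|F(\xi+it)|\leq2e^{(d-D)|t|}$ there. If $F$ is real on $I$ and $|F(\xi)-\cos d\xi|\leq\varepsilon<1$ on $I$, then $Dw\leq32/(1-\varepsilon)$.*

*Proof.* We may assume $Dw\geq4\pi$, so that $dw\geq4\pi$. Choose $J\subset I$ of length at least $w/2$ whose endpoints are zeros of $\cos d\xi$. Integrate $F(\theta)/\sin d\theta$ around the rectangle $J+i[-w,w]$.

The rectangle contains $d|J|/\pi$ poles, each with residue $F(\xi)/(d\cos d\xi)\geq(1-\varepsilon)/d$. The integral therefore has modulus at least $(1-\varepsilon)w$.

On a vertical side, $|\sin d\theta|=\cosh dt$, so that side contributes at most $8/D$. On a horizontal side, $|\sin d\theta|\geq e^{dw}/4$, so that side contributes at most $8we^{-Dw}\leq8/D$. Hence $(1-\varepsilon)w\leq32/D$. $\square$

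*Proof of Theorem 1.* Since $A$ and $B$ are continuous and our constants will not depend on $k$, we may assume $0<k<1$. Set

$$
\varphi(a)=\log^+\frac{|r(1/a)|}2,\qquad \Gamma(a)=\sum_jg(a,a_j),\qquad \Lambda=\frac1\pi\int_{-1}^1\varphi(a)\,da .
$$

**Upper bound on $\Lambda$.** The function $W(\zeta)\,r((\zeta+\zeta^{-1})/2)$ is holomorphic on the closed unit disk and bounded by $2$ on its boundary. The maximum principle at $\zeta=\rho(a)$ gives $\varphi\leq\Gamma$. Thus $\varphi\leq(1-\mu_k)\Gamma+\mu_k\varphi$, and Lemmas 1 and 3 give

$$
\Lambda\leq A(k)N+B(k)\log^+M+4/\pi .
$$

The interval $[-\frac12,\frac12]$ contains a point where $|T_d|=1$, and $|r|\leq2M$ on this interval. Hence $M\geq(1-\varepsilon)/2$ and $\log^+M\leq\log M+C_\varepsilon$. It remains to prove that $D:=d-\Lambda$ is at most $C_\varepsilon s^{1/3}$. Assume $D>0$.

**Growth near the spectrum.** Apply (11) to $r/2$. The part $|u|\leq1$ is nonpositive and can be dropped. Substituting $u=1/a$ in the rest gives, for $\operatorname{Im}z>0$,

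$$
\log\frac{|r(z)|}2\leq\operatorname{Im}\Psi(z),\qquad \Psi(z)=\frac1\pi\int_{-1}^1\frac{z\,\varphi(a)}{1-az}\,da .
$$

Define

$$
\lambda(z)=\sqrt{1-z^2}\,\Psi'(z)=\frac{\sqrt{1-z^2}}\pi\int_{-1}^1\frac{\varphi(a)}{(1-az)^2}\,da,
$$

so that $\lambda(0)=\Lambda$ and $\lambda'(0)$ is real. For $0<\xi<\pi$, we have $\partial_t\Psi(\cos(\xi-it))=i\lambda(\cos(\xi-it))$, and $\Psi(\cos\xi)$ is real. Using conjugation symmetry, for $t\geq0$,

$$
|r(\cos(\xi\pm it))|\leq2\exp\int_0^t\operatorname{Re}\lambda(\cos(\xi-i\tau))\,d\tau . \tag{12}
$$

**Variation of the growth rate.** There is an absolute constant $C_0$ such that, for $|z|\leq\frac12$,

$$
|\lambda(z)-\Lambda-\lambda'(0)z|\leq C_0|z|^2\min\{\Lambda,\,N-\Lambda\}. \tag{13}
$$

The bound by $\Lambda$ holds because $\sqrt{1-z^2}/(1-az)^2$ has a uniformly bounded second derivative in $z$.

For the other bound, write $\varphi=\Gamma-\delta$ with $\delta\geq0$. By (7), pole $j$ contributes $v_j/(1-a_jz)$ to $\lambda$. Its Taylor remainder is at most $2a_j^2|z|^2\leq4(1-v_j)|z|^2$. The remainder contributed by $\delta$ is $O(|z|^2\int\delta)$. Finally, (7) at $z=0$ gives $\sum_j(1-v_j)+\frac1\pi\int\delta\leq N-\Lambda$. This proves (13).

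**Conclusion.** We have $\min\{\Lambda,N-\Lambda\}\leq s+D$. Let $w=c\sqrt{D/(s+D)}$, where $c\leq\frac14$ is a positive absolute constant with $4C_0c^2\leq\frac12$. Choose $I=[\frac\pi2-w,\frac\pi2]$ or $I=[\frac\pi2,\frac\pi2+w]$ so that $\lambda'(0)\cos\xi\leq0$ on $I$.

For $\xi\in I$ and $0\leq\tau\leq w$, the point $z=\cos(\xi-i\tau)$ satisfies $|z|\leq2w$ and $\lambda'(0)\operatorname{Re}z\leq0$. Equation (13) gives $\operatorname{Re}\lambda(z)\leq d-D/2$. By (12), Lemma 4 applies to $F(\theta)=r(\cos\theta)$ with $D/2$ in place of $D$. It yields $D^3\leq C_\varepsilon(s+D)$, and hence $D\leq C_\varepsilon s^{1/3}$. $\square$

### A.3 Constructing a bank from its poles

Let $R$ be a real rational function that vanishes at zero, is bounded at infinity, and has at most simple poles at the points $1/\rho_j$ and no others. Then $R(\zeta)=\sum_j\gamma_j\rho_j\zeta/(1-\rho_j\zeta)$, where $\gamma_j\rho_j$ is the residue of $R(1/\eta)$ at $\eta=\rho_j$.

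By (5), the formula $r(\cos\theta)=\operatorname{Re}R(e^{i\theta})$ defines a bank with $c_j=\gamma_jv_j/2$ and $c_0=-\frac12\sum_j\gamma_j$. Since $v_j/(1-|a_j|)=(1+|\rho_j|)/(1-|\rho_j|)$,

$$
\overline M(r)\leq\sum_j\frac{|\gamma_j|}{1-|\rho_j|}. \tag{14}
$$

**Lemma 5 (Projection onto separated poles).** *Let $a_1<\dots<a_N$ be nonzero poles, and write $W(\zeta)=\sum_{m\geq0}\beta_m\zeta^m$. There is a bank with these poles such that*

$$
\|r-T_d\|_\infty\leq\sum_{m<d}|\beta_m|,\qquad \mathcal E_d(r)=\sum_{m<d}\beta_m^2 .
$$

*If the poles lie in $[-k,k]$ and $\sigma_k([a_j,a_{j+1}])\geq1/\ell$ for all $j<N$, this bank satisfies*

$$
\overline M(r)\leq8\sqrt d\;e^{\ell\,\mathsf K'(k)}\sum_j|a_j|^{-1}.
$$

*Proof.* Put $E(\zeta)=W(\zeta)\sum_{m<d}\beta_m\zeta^{d-m}$ and $R(\zeta)=\zeta^d-E(\zeta)$. Because $W(\eta)W(1/\eta)=1$,

$$
R(1/\eta)=\frac{q(\eta)}{W(\eta)},\qquad q(\eta)=\sum_{m\geq d}\beta_m\eta^{m-d}\qquad(|\eta|\leq1).
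$$

Since $W(0)\neq0$, the function $R$ has the form described above. Its bank satisfies $r(\cos\theta)-\cos d\theta=-\operatorname{Re}E(e^{i\theta})$. Both error statements follow from $|W|=1$ on the circle, using Parseval's identity and $E(0)=0$ for the second.

Since $\sum_m\beta_m^2=1$, we have $|q|\leq1+\sqrt d\leq2\sqrt d$ on the circle, and hence in the disk. Moreover,

$$
|\gamma_j\rho_j|=\frac{|q(\rho_j)|}{|W'(\rho_j)|}=|q(\rho_j)|\,(1-\rho_j^2)\exp\sum_{i\neq j}g(a_i,a_j).
$$

For $i<j$, monotonicity of $g$ gives $g(a_i,a_j)\leq\ell\int_{a_i}^{a_{i+1}}g(a,a_j)\,d\sigma_k(a)$. For $i>j$, use $[a_{i-1},a_i]$ instead. These intervals do not overlap, so (6) bounds the sum by $\ell\,\mathsf K'(k)$. Now apply (14) and $|\rho_j|\geq|a_j|/2$. $\square$

### A.4 Proof of Theorem 2

Let $\kappa=(N+1)/d$, with modulus $k_0$. Equation (9) gives $s/(2d)\leq k_0^2\leq4s/d$. Since $M\leq\overline M$, it suffices to bound $M^\star$ from below and $\overline M^\star$ from above.

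**Lower bound.** By (8), $d=A(k_0)(N+1)+B(k_0)\,d\,\Phi(\kappa)$ and $B(k_0)\geq s/(4d)$. Substituting this into (2) gives $d\,\Phi(\kappa)-\log M(r)\leq C_\varepsilon ds^{-2/3}$.

**Upper bound with many spare modes.** Let $L=L(\varepsilon)>0$ be fixed below. Choose $s_0\geq16$ so that $Ls^{1/3}+2\leq s/2$ for all $s\geq s_0$. Suppose that $s\geq s_0$ and, for now, that $N\leq d^2$. Set

$$
n=\lfloor N/2\rfloor,\qquad \ell=d+Ls^{1/3},\qquad \kappa_1=2n/\ell,\qquad h=s^{-1/3}.
$$

Then $\ell\leq2d$ and $1+s/(4d)\leq\kappa_1\leq\kappa$. The modulus $k$ of $\kappa_1$ therefore satisfies

$$
s/5\leq dk^2\leq4s . \tag{15}
$$

Divide $[-k,k]$ into $2n$ intervals of $\sigma_k$-mass $1/\ell$, and let $a_j$ be their $\sigma_k$-medians. These poles are symmetric about zero, and consecutive poles are separated by mass $1/\ell$. The density of $\sigma_k$ is at most $1/(2k)$ on $[0,k/2]$, so $|a_j|\geq k/\ell$.

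For any $f$, the difference between $\sum_jf(a_j)$ and $\ell\int f\,d\sigma_k$ is at most the total variation of $f$ on $[-k,k]$. Taking $f=v$ and $f=a^2v$ gives

$$
\sum_jv_j\geq\ell-2,\qquad \sum_ja_j^2v_j\geq k^2\left(\frac\ell2-4\right)\geq\frac{dk^2}4 . \tag{16}
$$

For $\zeta=e^{-h+i\theta}$, direct calculation gives

$$
-\log\left|\frac{\zeta-\rho_j}{1-\rho_j\zeta}\right|=\operatorname{artanh}\frac{v_j\sinh h}{\cosh h-a_j\cos\theta}.
$$

Average this expression over the pair $\pm a_j$. On $[0,1)$, the function $\operatorname{artanh}$ is convex with derivative at least one. Since $h\leq1$, the average is at least

$$
\operatorname{artanh}(v_j\tanh h)+v_ja_j^2\cos^2\theta\,\frac{\tanh h}{\cosh^2h}\;\geq\; v_jh(1-k^2h^2)+\frac h4v_ja_j^2\cos^2\theta .
$$

Here we used $\operatorname{artanh}(v_j\tanh h)=\int_0^hv_j(1+a_j^2\sinh^2t)^{-1}dt$. Summing over $j$ and applying (15) and (16),

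$$
-\log|W(e^{-h+i\theta})|\geq dh+L-10+\frac{\cos^2\theta}{80h^2}.
$$

Cauchy's formula now gives $|\beta_m|\leq Che^{-L}e^{-(d-m)h}$ for an absolute constant $C$. Hence $\sum_{m<d}|\beta_m|\leq Ce^{-L}$, and we fix $L$ so that this is at most $\varepsilon$. Lemma 5 supplies a bank with uniform error at most $\varepsilon$ and

$$
\log\overline M(r)\leq\ell\,\Phi(\kappa_1)+O(\log d).
$$

By (9) and (15), $\Phi(\kappa_1)=O(d/s)$, so $(\ell-d)\Phi(\kappa_1)=O_\varepsilon(ds^{-2/3})$. Also $\kappa/\kappa_1-1=O_\varepsilon(s^{1/3}/d)$, so (10) gives $\Phi(\kappa_1)-\Phi(\kappa)=O_\varepsilon(s^{-2/3})$. Since $\log d=O(ds^{-2/3})$, the upper bound follows.

If $N>d^2$, use only $d^2$ modes. This leaves $s$ unchanged, and (9) gives $\Phi(d)-\pi/2=O(d^{-2})$, so the change in the main term is absorbed by the error.

**Upper bound with few spare modes.** Suppose that $s<s_0$. Let $\Delta=\varepsilon d^{-3/2}$ and take $\rho_j=\Delta(j-\frac{d+1}2)$ for $j=1,\dots,d$. If $d$ is odd, add $\Delta/4$ to every $\rho_j$. Then

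$$
\frac\Delta4\leq|\rho_j|\leq\frac12,\qquad \Big|\sum_j\rho_j\Big|+\sum_j\rho_j^2\leq\frac\varepsilon2 .
$$

Set $R(\zeta)=\zeta^d/\prod_j(1-\rho_j\zeta)$. Since $|\log(1-u)+u|\leq|u|^2$ for $|u|\leq\frac12$, we have $|R-\zeta^d|\leq e^{\varepsilon/2}-1\leq\varepsilon$ on the unit circle.

From $R(1/\eta)=1/\prod_j(\eta-\rho_j)$ we obtain $|\gamma_j\rho_j|=\Delta^{1-d}/[(j-1)!\,(d-j)!]$. By (14),

$$
\overline M(r)\leq\frac{8\cdot2^{d-1}}{\Delta^d(d-1)!}=\exp\left(\tfrac12d\log d+O_\varepsilon(d)\right).
$$

Equation (9) gives $d\,\Phi(\kappa)\geq\frac d2\log\frac d{4s}$. As $s<s_0(\varepsilon)$, this proves (3). $\square$

### A.5 Proof of Corollary 1

For $0\leq a<1$ and $b^2=2a/(1+a)$,

$$
T_d(2y^2-1)=T_{2d}(y),\qquad \frac1{1-a(2y^2-1)}=\frac1{2(1+a)}\left(\frac1{1-by}+\frac1{1+by}\right).
$$

Thus banks with $N$ nonnegative poles correspond to even banks with $N$ pairs of opposite poles. The correspondence preserves uniform error and changes each mass by a factor of at most two. Theorem 2 for $(2d,2N)$ gives the lower bound.

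For the even degree $2d$, both constructions in Appendix A.4 have symmetric poles. Taking the even part of the bank increases neither its error nor its masses, which gives the upper bound. $\square$

### A.6 Proof of Theorem 3

**Lower bound.** We may assume $\alpha<\pi/2$ and restrict to indices with $r_d\neq0$ and $\mathcal E_d(r_d)\leq1$. Then $\int_{-1}^1r_d^2$ is bounded. Fix a closed interval $I\subset(0,\pi)$ on which $\sin\xi>2\alpha/\pi$. Constants in this part may depend on $I$ and $\alpha$.

Apply (11) at $z=x+iy=\cos(\xi-it)$, for $\xi\in I$ and $0<t\leq t_0$, with $t_0$ small. By Jensen's inequality, the integral over $[-1,1]$ is at most $\frac12\log(1+C/y)$. For the rest, substitute $u=1/a$ and use $|1-az|\geq1-ax$. Lemma 3 bounds this part by

$$
\frac y\pi\int_{-1}^1\frac{\log^+(2M)}{(1-ax)^2}\,da+C=\frac{2y\log^+(2M)}{\pi(1-x^2)}+C .
$$

Since $y/(1-x^2)=t(1+O(t^2))/\sin\xi$, we can fix $t_0,\delta>0$ such that, for large $d$,

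$$
|r_d(\cos(\xi-it))|\leq Ct^{-1/2}e^{(1-\delta)dt}.
$$

Move the integral of $r_d(\cos\theta)e^{-id\theta}$ over $I$ to the other three sides of the rectangle $I-i[0,t_0]$. The last bound shows that it is $O(d^{-1/2})$. Expanding the square on $I$, we obtain

$$
\mathcal E_d(r_d)=\frac{|I|}\pi+\frac2\pi\int_0^\pi\Big(r_d(\cos\theta)-\cos(d\theta)\,\mathbf 1\{\theta\notin I\}\Big)^2d\theta+o(1). \tag{17}
$$

As $I$ expands to $\{\sin\xi>2\alpha/\pi\}$, the ratio $|I|/\pi$ tends to $\mathcal L(\alpha)$. This proves (a).

**A comparison bank.** Fix $0<\alpha'<\alpha$ and $0<b<1$, and set $\ell=2\alpha'd/\pi$. Take the points $\tanh(\pi(j+\frac12)/\ell)$, $j\in\mathbb Z$, that lie in $[-b,b]$. They are spaced by mass $1/\ell$ for the measure $d\sigma_1=da/[\pi(1-a^2)]$.

Move each point by $O(d^{-2})$ to a pole of $\mathcal P_d$. The resulting $O(d)$ poles satisfy $|a_j|^{-1}=O(d)$ and are separated by $\sigma_1$-mass at least $(1-O(1/d))/\ell$. On $[-k,k]$ we have $\sigma_k\geq\sigma_1$. Letting $k\uparrow1$ in Lemma 5 therefore gives a bank $r^*$ with

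$$
\overline M(r^*)\leq d^{O(1)}e^{\alpha'd},\qquad \mathcal E_d(r^*)=\sum_{m<d}\beta_m^2 .
$$

The derivative of $\arg W(e^{i\theta})$ is $\sum_jv_j/(1-a_j\cos\theta)$. After division by $d$, this Riemann sum converges uniformly to the continuous function

$$
\omega_b(\theta)=\frac{2\alpha'}{\pi^2}\int_{-b}^b\frac{da}{v(a)(1-a\cos\theta)} .
$$

For each real $\tau$, Parseval's identity then gives

$$
\sum_m\beta_m^2e^{i\tau m/d}=\frac1{2\pi}\int_0^{2\pi}W(e^{i(\theta+\tau/d)})\overline{W(e^{i\theta})}\,d\theta\longrightarrow\frac1{2\pi}\int_0^{2\pi}e^{i\tau\omega_b(\theta)}d\theta .
$$

By Lévy's continuity theorem, the law of $m/d$ under the weights $\beta_m^2$ converges to that of $\omega_b(\theta)$ for uniform $\theta$. Hence $\limsup\mathcal E_d(r^*)\leq\Pr(\omega_b\leq1)$. As $b\uparrow1$, the function $\omega_b$ increases to $2\alpha'/(\pi|\sin\theta|)$, and this probability decreases to $\mathcal L(\alpha')$.

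**Gradient flow.** In either parameterization, $M\leq\|c\|_1\leq\overline M$. Since $\frac{d}{dt}\mathcal E_d=-\|\dot c\|_2^2$ and the initial loss is one, Cauchy–Schwarz gives $\|c(t)\|_2^2\leq t$. At $t=e^{2\alpha d}$, the mass is therefore at most $\sqrt{|\mathcal P_d|+1}\,e^{\alpha d}$, and (a) applies.

Let $c^*$ be the coefficient vector of $r^*$. Convexity gives $\frac{d}{dt}\frac12\|c-c^*\|_2^2\leq\mathcal E_d(c^*)-\mathcal E_d(c)$. Since the loss decreases along the flow,

$$
\mathcal E_d(c(t))\leq\mathcal E_d(c^*)+\frac{\|c^*\|_2^2}{2t}.
$$

The last term tends to zero at $t=e^{2\alpha d}$. Letting $d\to\infty$, then $b\uparrow1$, and then $\alpha'\uparrow\alpha$ proves $\mathcal E_d(r_d)\to\mathcal L(\alpha)$.

For $\alpha\geq\pi/2$, this is (4). For $\alpha<\pi/2$, the middle term of (17) has limit $\mathcal L(\alpha)-|I|/\pi$. Expanding $I$ and using the triangle inequality in $L^2$ gives (4). $\square$

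### A.7 Proof of Theorem 4

We first show that some bank with poles in $\mathcal P_d$ interpolates the values $(-1)^i$ at the points $x_i$ and has $\overline M\leq H:=4d\,e^{4Gd/\pi}$. By finite-dimensional separation, it suffices to prove $|\sum_i(-1)^i\nu_i|\leq H$ for every real vector $\nu$ satisfying

$$
\left|\sum_{i=0}^d\nu_i\,\frac{1-|a|}{1-ax_i}\right|\leq1\qquad\text{for all }a\in\mathcal P_d. \tag{18}
$$

Put $\hat\nu_m=\sum_i\nu_i\cos(mi\pi/d)$. This sequence is even and $2d$-periodic, and $\hat\nu_d$ is the quantity to bound. By (5), with $\rho=\rho(a)$,

$$
(1-\rho^{2d})\sum_i\frac{\nu_i\,v(a)}{1-ax_i}=Q(\rho),\qquad Q(\rho)=\hat\nu_0(1+\rho^{2d})+2\sum_{m=1}^{2d-1}\hat\nu_m\rho^m .
$$

On $\rho(\mathcal P_d)$, condition (18) gives $|Q(\rho)|\leq(1-\rho^{2d})\frac{1+|\rho|}{1-|\rho|}\leq4d$. Markov's inequality on $[-1,1]$ gives $\|Q'\|_\infty\leq4d^2\|Q\|_\infty$. Density then yields $\|Q\|_\infty\leq4d+\frac12\|Q\|_\infty$, so $\|Q\|_\infty\leq8d$. Since $Q(u)=u^{2d}Q(1/u)$,

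$$
|Q(u)|\leq8d\,\max\{1,|u|\}^{2d}\qquad(u\in\mathbb R).
$$

For $0<\theta<\pi$ and $U>1$, the Poisson measure at $e^{i\theta}$ assigns to $\{|u|>U\}$ the mass

$$
\frac1\pi\arctan\frac{2U\sin\theta}{U^2-1}\leq\frac2\pi\arctan\frac1U .
$$

Equation (11) therefore gives

$$
\log|Q(e^{i\theta})|\leq\log(8d)+\frac{4d}\pi\int_1^\infty\arctan\frac1U\,\frac{dU}U=\log(8d)+\frac{4Gd}\pi .
$$

By conjugation and continuity, $|Q|\leq2H$ on the whole unit circle. The middle coefficient of $Q$ is $2\hat\nu_d$, so $|\hat\nu_d|\leq H$.

The least-squares problem on the cycle is thus consistent. Gradient flow from zero converges to its solution of least Euclidean norm, which has $M\leq\sqrt{|\mathcal P_d|+1}\,H$. Theorem 3(a) with $\alpha=4G/\pi$ completes the proof. $\square$
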